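\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RN}{\mathcal{RN}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\nrm}[1]{\|#1\|_{\mathbb{L}_2(\lambda)}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{A\arabic{ass}}

\title{An Elementary Proof of the Entropic-dimension Rate for\\
Supervised Deep Learning with Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
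Chakraborty and Bartlett studied maximum likelihood over deep ReLU networks when the
response follows an exponential family whose natural parameter is a $\beta$-H\"older
function of the input. Their main theorem bounds the squared error, with high probability,
by a multiple of $n^{-2\beta/(2\beta+d^\star)}(\log n)^5$, for any $d^\star$ above the
$2\beta$-entropic dimension of the input distribution. We give a short, self-contained
proof. The empirical process theory in the original argument is replaced by Markov's
inequality and the identity $(1-a)(1+b)+(1-b)(1+a)=2-2ab$. The approximating network
evaluates a Taylor polynomial by binary long multiplication. The proof lowers $(\log n)^5$
to $(\log n)^2$. It also yields their bound in the ambient dimension $d$, with no density
assumption and no factor of $d$ in front.
\end{abstract}

\section{Introduction}

High-dimensional data often concentrate near sets of small dimension, and this is a common
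explanation for the success of deep learning. For regression, rates that depend on the
dimension of the support were obtained by \citet{nakada} and \citet{chen}.
\citet{zhang23} allowed a small part of the mass to lie away from a low-dimensional set.
\citet{cb} treated exponential family responses and obtained rates in terms of the entropic
dimension of \citet{cbgan}. We reprove that result, their Theorem~12, together with its
counterpart in the ambient dimension, their Theorem~8.

The original proof first bounds the error on the sample, using Dudley's entropy integral
and a concentration inequality of \citet{maurer}. It passes to the population error through
a second entropy integral, the local Rademacher theorem of \citet{bousquet} and Bernstein's
inequality. Covering numbers come from the pseudo-dimension bound of \citet{bhlm}. The
approximating network is imported from \citet{cbgan} for one theorem and built separately
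for the other.

Much of this machinery is there because the weights are unrestricted. The class contains
arbitrarily steep ramps and has no fine finite net in the supremum norm. Arguments for
bounded weights \citep{sh20,nagler} therefore do not apply to it. The usual alternatives
combine pseudo-dimension either with localization \citep{farrell}, or with truncation of
the responses and the ratio-type deviation inequalities of \citet{gyorfi}, as in
\citet{kohler} and \citet{jiao}. Local Rademacher complexities also underlie the bounds of
\citet{bilodeau} for conditional densities. Closest in spirit to our argument are offset
Rademacher processes \citep{liang,kanade}, which avoid explicit localization by keeping a
negative quadratic term during symmetrization.

In this paper we symmetrize the square root of the likelihood ratio itself, as a product.
One exponential moment then handles the unbounded responses, the random design and the
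fast rate together. The error on the sample never has to be bounded. Our contributions are
the following.
\begin{itemize}
\item Lemma~\ref{lem:swap} ties the likelihood of a function directly to its population
error. With it, the oracle inequality takes three applications of Markov's inequality.
No chaining, contraction, peeling, fixed point or truncation of the responses is needed.
\item Lemma~\ref{lem:approx} gives one approximating network for every input distribution.
A single digit routine both locates the input and multiplies. There is no partition of
unity, and no error has to be tracked through the layers.
\item Theorems~\ref{thm:full} and~\ref{thm:intrinsic} recover both upper bounds of
\citet{cb}, for the same estimator and with the same probability, in a slightly stronger
form. Every step is proved here, including the capacity bound for networks.
\end{itemize}
Several ingredients are known, and we credit them where they appear.

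Sections~\ref{sec:back} and~\ref{sec:frame} fix the notation and the model.
Sections~\ref{sec:full} and~\ref{sec:intr} state the two theorems, and
Section~\ref{sec:pf} derives them from lemmas proved in the appendices.
Section~\ref{sec:con} concludes.

\section{Background}\label{sec:back}

We write $A\precsim B$ if $A\le cB$ for a constant $c$ that depends only on the parameters
$\beta,C,\sigma_1,\sigma_2$ of Section~\ref{sec:frame}. In particular, $c$ does not depend
on $n$, $d$ or the input distribution. Distances in $\R^d$ are measured in the
$\ell_\infty$-norm, and $\relu(u)=\max\{u,0\}$ acts on vectors coordinatewise.

\begin{defn}[Neural networks]
A ReLU network of depth $L$ is a map
$A_L\circ\relu\circ A_{L-1}\circ\dots\circ\relu\circ A_1:\R^d\to\R$ with each $A_l$
affine. Its parameters are the entries of the matrices and bias vectors of the $A_l$. The
class $\RN(L,W,R)$ consists of the networks $f$ of depth at most $L$ that have at most $W$
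non-zero parameters and satisfy $|f|\le R$ on $[0,1]^d$.
\end{defn}

Our theorems remain true if $W$ counts all parameters, zero or not. Indeed,
Lemma~\ref{lem:oracle} holds uniformly over the larger class, and the network of
Lemma~\ref{lem:approx} lies in the smaller one.

\begin{defn}[H\"older functions]
Let $\beta,C>0$ and $k=\lfloor\beta\rfloor$. The class $\mathcal H^\beta(C)$ consists of
the $k$ times differentiable functions $f:\R^d\to\R$ with
\[
\sum_{|s|\le k}\|\partial^sf\|_\infty+\sum_{|s|=k}\ \sup_{x\ne x'}
\frac{|\partial^sf(x)-\partial^sf(x')|}{\|x-x'\|_\infty^{\beta-k}}\le C,
\]
where $s$ runs over multi-indices.
\end{defn}

\section{Learning Framework}\label{sec:frame}

Let $p_\theta(y)=\exp(\theta y-\Psi(\theta))$, $\theta\in\R$, be a family of probability
densities with respect to a fixed measure on $\R$. The mean of $p_\theta$ is
$\Psi'(\theta)$. We work under the three assumptions of \citet{cb}.

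\begin{ass}\label{a1}
The pairs $(x_i,y_i)$, $1\le i\le n$, are independent. Each $x_i$ has law $\lambda$ on
$[0,1]^d$, and $y_i$ has conditional density $p_{f_0(x_i)}$.
\end{ass}
\begin{ass}\label{a2}
$f_0\in\mathcal H^\beta(C)$.
\end{ass}
\begin{ass}\label{a3}
$0<\sigma_2\le\Psi''\le\sigma_1$; that is, $\Psi$ is smooth and strongly convex with these
constants.
\end{ass}

The log-likelihood ratio of a function $f$ against $f_0$ is
\[
\Lambda(f)=\sum_{i=1}^n\ell_f(x_i,y_i),\qquad
\ell_f(x,y)=y\big(f(x)-f_0(x)\big)-\Psi(f(x))+\Psi(f_0(x)).
\]
The estimator $\hat f$ maximizes $\Lambda$ over a class $\cF$. This is the same as
minimizing the Bregman loss of \citet{cb}, which equals $\Psi(f(x))-yf(x)$ up to a term
free of $f$. As a maximizer need not exist, we allow any $\hat f\in\cF$ with
$\Lambda(\hat f)\ge\sup_{\cF}\Lambda-1$. By Taylor's theorem, the excess risk $-\E\ell_f$
lies between $\sigma_2/2$ and $\sigma_1/2$ times $\nrm{f-f_0}^2$, so we state our results
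for the latter.

\section{Rates in the Ambient Dimension}\label{sec:full}

We first let $\lambda$ be arbitrary. In both theorems, $K\ge1$ is a constant that depends
only on $\beta$.

\begin{thm}\label{thm:full}
Assume \ref{a1}--\ref{a3} and $n\ge4^{2\beta+d}$. Let $\cF=\RN(L,W,2C)$ with
$L\ge K\log n$ and $W\ge Kn^{\frac d{2\beta+d}}$. Then
$\nrm{\hat f-f_0}^2\precsim WL(\log n)/n$ with probability at least
$1-3\exp(-n^{\frac d{2\beta+d}})$. For the smallest such $L$ and $W$, the bound reads
\[
\nrm{\hat f-f_0}^2\precsim n^{-\frac{2\beta}{2\beta+d}}(\log n)^2.
\]
\end{thm}

This contains Theorem~8 of \citet{cb}, which assumes that $\lambda$ has a bounded density
and has $d^{2\lfloor\beta\rfloor(\beta+d)/(2\beta+d)}(\log n)^5$ in place of
$(\log n)^2$. Their minimax lower bound is a separate application of Fano's method, which
we do not revisit.

\section{Rates for Low Intrinsic Dimension}\label{sec:intr}

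When most of the mass of $\lambda$ fits into few small balls, the exponent improves.

\begin{defn}[Entropic dimension, \citealp{cbgan}]
Let $\mathcal N_h(\lambda,\tau)$ be the least number of balls of radius $h$ whose union
has $\lambda$-measure at least $1-\tau$. For $\alpha>0$, the $\alpha$-entropic dimension of
$\lambda$ is
\[
\bar d_\alpha(\lambda)=\limsup_{h\downarrow0}
\frac{\log\mathcal N_h(\lambda,h^\alpha)}{\log(1/h)}.
\]
\end{defn}

\begin{thm}\label{thm:intrinsic}
Assume \ref{a1}--\ref{a3}, let $d^\star>\bar d_{2\beta}(\lambda)$, and let
$n\ge n_0(\beta,d,d^\star,\lambda)$. Let $\cF=\RN(L,W,2C)$ with $L\ge K\log n$ and
$W\ge Kn^{\frac{d^\star}{2\beta+d^\star}}$. Then
$\nrm{\hat f-f_0}^2\precsim WL(\log n)/n$ with probability at least
$1-3\exp(-n^{\frac{d^\star}{2\beta+d^\star}})$. For the smallest such $L$ and $W$, the
bound reads
\[
\nrm{\hat f-f_0}^2\precsim n^{-\frac{2\beta}{2\beta+d^\star}}(\log n)^2.
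\]
\end{thm}

This contains Theorem~12 of \citet{cb}, which has $(\log n)^5$ in the error and allows an
extra factor of $\log n$ in $W$. For networks of that larger size, our bound has
$(\log n)^3$.

\section{Proof of the Main Results}\label{sec:pf}

Both theorems come from the following split into an approximation term and a
generalization term. Assumptions \ref{a1}--\ref{a3} are in force from now on.

\begin{lem}[Oracle inequality]\label{lem:oracle}
Let $n\ge\max\{2,d\}$, $L,W\ge1$ and $\cF=\RN(L,W,2C)$. Fix $f^*\in\cF$ and $t>0$. With
probability at least $1-3e^{-t}$, every $f\in\cF$ with $\Lambda(f)\ge\Lambda(f^*)-t$
satisfies
\[
\nrm{f-f_0}^2\precsim\nrm{f^*-f_0}^2+\frac{WL\log n+t}{n}.
\]
\end{lem}

\subsection{Generalization Error}

Lemma~\ref{lem:oracle} rests on one probabilistic lemma and one counting lemma. All three
are proved in Appendix~\ref{app:main}. For a class $\cG$ of functions on $[0,1]^d$, let
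$\Pi(\cG)$ be the largest number of distinct restrictions of its members to a set of at
most $2n$ points.

\begin{lem}\label{lem:swap}
There is a $\kappa>0$, depending only on $C$ and $\sigma_2$, such that every countable
class $\cG$ of Borel functions $[0,1]^d\to[-2C,2C]$ satisfies
\[
\E\,\sup_{g\in\cG}\exp\Big(\tfrac12\Lambda(g)+\tfrac12\kappa n\nrm{g-f_0}^2\Big)
\le\Pi(\cG).
\]
\end{lem}

With the cardinality of $\cG$ on the right, this is the classical square-root likelihood
argument \citep{barron}. The passage to $\Pi(\cG)$ uses the ghost sample and random swaps
of \citet{vc}; see \citet{catoni} for their use inside exponential moments. What makes the
proof short is the choice of weights. If the square-root likelihood ratio at $x$ has mean
at most $1-a(x)$, we give a ghost point $x'$ the weight $1+a(x')$. After a random swap, the
pair has mean at most $1-a(x)a(x')\le1$.

\begin{lem}\label{lem:count}
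Let $n\ge2$ and $1\le d,L,W\le n$. There is a countable class $\cG$ of Borel functions
$[0,1]^d\to[-2C,2C]$ with $\Pi(\cG)\le n^{11WL}$, such that each $f\in\RN(L,W,2C)$ is
within $5C/n$ of some $g\in\cG$, uniformly on $[0,1]^d$.
\end{lem}

We obtain $\cG$ by rounding the outputs of the networks. The count is the layer-by-layer
argument of \citet{bmm} and \citet{bhlm}. Applying it directly to the rounded outputs saves
the detour through pseudo-dimension and covering numbers.

\subsection{Approximation Error}

For an integer $j\ge0$, cut $[0,1]$ into $2^j$ equal intervals of the form $[a,b)$, closing
the last one. A \emph{cell of level $j$} is a product of $d$ such intervals. Put
$D=(d+1)^{\lceil\beta\rceil}$. This bounds both $d$ and the number of multi-indices $s$
with $|s|\le\lfloor\beta\rfloor$.

\begin{lem}\label{lem:approx}
Let $j\ge1$ and $h=2^{-j}$, and let $U$ be a union of $N\ge1$ cells of level $j$. There is
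a ReLU network $f^*$ with $|f^*|\le C$, depth at most $c_\beta j$ and at most
$c_\beta D^2(N+j)$ parameters, zero or not, such that
\[
\nrm{f^*-f_0}^2\le5C^2\big(h^{2\beta}+\lambda(U^c)\big).
\]
The constant $c_\beta$ depends only on $\beta$.
\end{lem}

The proof is in Appendix~\ref{app:approx}. Its architecture, digit extraction followed by
one wide lookup layer, was used by \citet{sh21} for $\beta\le1$ and Lebesgue measure.
Looking up Taylor coefficients is the strategy of \citet{lu}, and \citet{nagler} address
the relevant cells by an affine map, as we do. The triangular lookup is from
\citet{zhang17}, and exact multiplication by a bit appears in \citet{yarotsky}. We let the
digit routine do all the multiplying as well. We also use one-sided ramps, so that mass on
or near cell boundaries needs no separate treatment.

\subsection{Proof of Theorems~\ref{thm:full} and~\ref{thm:intrinsic}}

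\begin{proof}
Let $q=d$ for Theorem~\ref{thm:full} and $q=d^\star$ for Theorem~\ref{thm:intrinsic}. Put
\[
\epsilon=n^{-\frac1{2\beta+q}},\qquad t=n^{\frac q{2\beta+q}}=\epsilon^{-q}=n\epsilon^{2\beta}.
\]
In both cases $n$ is large enough that $\epsilon\le1/4$ and $n\ge\max\{2,d\}$. Choose
$j\ge1$ so that $h=2^{-j}$ lies in $[2\epsilon,4\epsilon)$. Then
$j\le\log_2(1/\epsilon)\le(\log_2n)/(2\beta)$. We claim that some union $U$ of $N$ cells of
level $j$ satisfies
\begin{equation}\label{eq:U}
\lambda(U^c)\le h^{2\beta}\qquad\text{and}\qquad D^2(N+j)\le c'_\beta\,t,
\end{equation}
where $c'_\beta$ depends only on $\beta$.

For Theorem~\ref{thm:full}, take $U=[0,1]^d$. Then $j\le N=h^{-d}\le2^{-d}t$, and
$D^22^{-d}$ is bounded in $d$.

For Theorem~\ref{thm:intrinsic}, fix $d'$ with $\bar d_{2\beta}(\lambda)<d'<d^\star$. For
large $n$, at most $h^{-d'}$ balls of radius $h$ carry mass at least $1-h^{2\beta}$. Let
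$U$ be the union of the cells that they meet. A ball meets at most $3^d$ cells, so
$N\le3^d\epsilon^{-d'}$ and $D^2(N+j)=o(t)$ as $n\to\infty$. This proves \eqref{eq:U} for
$n\ge n_0$.

For a suitable $K=K(\beta)$, Lemma~\ref{lem:approx} now gives $f^*\in\cF$ with
$\nrm{f^*-f_0}^2\le10C^2h^{2\beta}\precsim t/n$. Since $t\ge1$, we have
$\Lambda(\hat f)\ge\Lambda(f^*)-t$. As $t\le W$, Lemma~\ref{lem:oracle} shows that, with
probability at least $1-3e^{-t}$,
\[
\nrm{\hat f-f_0}^2\precsim\frac{WL\log n+t}{n}\precsim\frac{WL\log n}{n}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

The entropic-dimension rate follows from an exponential moment of the likelihood, a count
of rounded outputs and a lookup table of Taylor coefficients. The geometry of $\lambda$
enters only through the number of cells in \eqref{eq:U}. The proof uses the bounds in
\ref{a3} only on $[-6C,6C]$, so it also covers Bernoulli and Poisson responses, for which
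\ref{a3} fails on the whole line.

We have not optimized the dependence on $C$, $\sigma_1$ and $\sigma_2$. Like the original
theorems, ours concern global maximizers of the likelihood and do not say how to find them.

\appendix

\section{Proofs of Main Lemmata}\label{app:main}

We begin with two moments of the likelihood ratio. Let $(x,y)$ be one observation, let
$|f|\le2C$, and write $\theta=f(x)$ and $\theta_0=f_0(x)$. Since each $p_\theta$ integrates
to one, $\E[e^{uy}\mid x]=e^{\Psi(\theta_0+u)-\Psi(\theta_0)}$. Hence, for real $\alpha$,
\[
\log\E\big[e^{\alpha\ell_f(x,y)}\mid x\big]
=\Psi\big(\alpha\theta+(1-\alpha)\theta_0\big)-\alpha\Psi(\theta)-(1-\alpha)\Psi(\theta_0).
\]
By \ref{a3}, this is at most $-\sigma_2(\theta-\theta_0)^2/8$ for $\alpha=1/2$, and at most
$\sigma_1(\theta-\theta_0)^2$ for $\alpha=-1$. Now $(\theta-\theta_0)^2\le9C^2$. On
$[0,9C^2]$, the convex functions $e^{-\sigma_2u/8}$ and $e^{\sigma_1u}$ lie below their
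chords, which we write as $1-\kappa u$ and $1+\kappa'u$ with $\kappa,\kappa'>0$. Therefore
\begin{equation}\label{eq:mom}
\E\big[e^{\ell_f/2}\mid x\big]\le1-\kappa\,(f-f_0)^2(x),\qquad
\E\big[e^{-\ell_f}\mid x\big]\le1+\kappa'(f-f_0)^2(x).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:swap}}

\begin{proof}
Put $a_g=\kappa(g-f_0)^2$, which takes values in $[0,1]$. Write $(x_i^+,y_i^+)_{i\le n}$
for the sample, and let $(x_i^-,y_i^-)_{i\le n}$ be an independent copy. For
$\omega\in\{+,-\}^n$, define
\[
T_g(\omega)=\prod_{i=1}^n
e^{\ell_g(x_i^{\omega_i},\,y_i^{\omega_i})/2}\,\big(1+a_g(x_i^{-\omega_i})\big).
\]
Integrating out the copy, and using $1+u\ge e^{u/2}$ on $[0,1]$, we get
\[
\E\big[T_g(+,\dots,+)\mid\text{sample}\big]
=e^{\Lambda(g)/2}\Big(1+\int a_g\,d\lambda\Big)^n
\ge\exp\Big(\tfrac12\Lambda(g)+\tfrac12\kappa n\nrm{g-f_0}^2\Big).
\]
So it suffices to bound $\E\sup_gT_g(+,\dots,+)$. Exchanging an observation with its copy
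preserves the joint law. This expectation therefore equals $\E\sup_gT_g(\omega)$, where
$\omega$ is uniform and independent of both samples.

Condition on the $2n$ inputs $x_i^\pm$. The variable $T_g(\omega)$ depends on $g$ only
through its values at these inputs. The supremum is thus at most the sum over $\Pi(\cG)$ or
fewer representatives, chosen from the inputs alone. Fix one, and put
$a_i^\pm=a_g(x_i^\pm)$. The triples $(\omega_i,y_i^+,y_i^-)$ are conditionally independent,
so \eqref{eq:mom} gives
\[
\E\big[T_g(\omega)\mid\text{inputs}\big]
\le\prod_{i=1}^n\frac{(1-a_i^+)(1+a_i^-)+(1-a_i^-)(1+a_i^+)}2
=\prod_{i=1}^n(1-a_i^+a_i^-)\le1.
\]
Summing over the representatives proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Let $\Theta=\{-2C+4Ci/n:0\le i<n\}$. For $f\in\RN(L,W,2C)$, let
\[
\bar f=-2C+\frac{4C}n\sum_{\theta\in\Theta}\one\{f-\theta>0\}.
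\]
On $[0,1]^d$ we have $|\bar f|\le2C$ and $|\bar f-f|\le4C/n$. The continuous functions on
$[0,1]^d$ form a separable space, so $\RN(L,W,2C)$ has a countable uniformly dense subset.
Let $\cG$ consist of the $\bar f$ with $f$ in this subset. It remains to count the
restrictions of the $\bar f$ to $2n$ given points.

In each hidden layer, at most $W\le n$ units have a non-zero outgoing weight. Deleting the
others and padding with zero units, we may assume that every hidden layer has exactly $n$
units. There are then at most $Ln(n+1)\le2n^3$ positions for parameters. Fix the depth and
a list of $W$ positions, possibly with repeats, outside which the parameters vanish. There
are at most $n(2n^3)^W\le(2n^4)^W$ choices. The network is now described by a vector
$w\in\R^W$.

The \emph{pattern} of a hidden layer records which of its $n$ pre-activations are positive
at each of the $2n$ points. The pattern of the output layer records the same for the $n$
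quantities $f-\theta$, $\theta\in\Theta$, and it determines the restriction of $\bar f$.
Once the patterns of layers $1,\dots,l-1$ are fixed, each earlier ReLU acts at each point
either as the identity or as zero. The pattern of layer $l$ is then the positivity pattern
of $2n^2$ fixed polynomials in $w$, of degree at most $l\le n$. By Lemma~\ref{lem:sign}, it
has at most $(4n^3+1)^W\le(5n^3)^W$ possible values. Multiplying over the layers gives
\[
\Pi(\cG)\le(2n^4)^W(5n^3)^{WL}\le(10n^7)^{WL}\le n^{11WL}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}

\begin{proof}
We may assume $WL\le n$, since otherwise the claim follows from $|f-f_0|\le3C$. Take $\cG$
from Lemma~\ref{lem:count}.

We first bound the cost of rounding. Let $\xi_i=y_i-\Psi'(f_0(x_i))$. On $[-2C,2C]$, the
derivative of $\theta\mapsto y_i\theta-\Psi(\theta)$ is at most $|\xi_i|+3C\sigma_1$ in
absolute value. So if $f\in\cF$ and $g\in\cG$ are uniformly within $5C/n$, then
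\[
|\Lambda(f)-\Lambda(g)|\le Z:=\frac1n\sum_{i=1}^n5C\big(|\xi_i|+3C\sigma_1\big).
\]
With $\theta_0=f_0(x_1)$, we have
$\E[e^{u\xi_1}\mid x_1]=e^{\Psi(\theta_0+u)-\Psi(\theta_0)-u\Psi'(\theta_0)}
\le e^{\sigma_1u^2/2}$. By convexity of the exponential,
\[
\E e^Z\le e^{15\sigma_1C^2}\,\E\big(e^{5C\xi_1}+e^{-5C\xi_1}\big)\le e^{c_0},
\qquad c_0=28\sigma_1C^2+1.
\]
Also, \eqref{eq:mom} and independence give
$\E e^{-\Lambda(f^*)}\le\exp(\kappa'n\nrm{f^*-f_0}^2)$.

Apply Markov's inequality to these two moments and to the one in Lemma~\ref{lem:swap}. With
probability at least $1-3e^{-t}$, all of the following hold:
\begin{align*}
Z&\le c_0+t,\\
-\Lambda(f^*)&\le\kappa'n\nrm{f^*-f_0}^2+t,\\
\kappa n\nrm{g-f_0}^2&\le-\Lambda(g)+22WL\log n+2t\qquad\text{for all }g\in\cG.
\end{align*}
Now let $f\in\cF$ satisfy $\Lambda(f)\ge\Lambda(f^*)-t$, and choose $g\in\cG$ within $5C/n$
of $f$. Then $-\Lambda(g)\le Z+t-\Lambda(f^*)$, and so
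\[
\kappa n\nrm{g-f_0}^2\le\kappa'n\nrm{f^*-f_0}^2+22WL\log n+5t+c_0.
\]
Since $\nrm{f-f_0}^2\le2\nrm{g-f_0}^2+50C^2/n^2$, the lemma follows.
\end{proof}

\section{Proof of the Approximation Result (Lemma~\ref{lem:approx})}\label{app:approx}

\begin{proof}
Until the last step, we also allow threshold units $u\mapsto\one\{u\ge0\}$. Any real number
can be carried through a layer by two units, as $u=\relu(u)-\relu(-u)$. Consecutive affine
maps merge into one, so only widths and depths need to be counted. Let
$k=\lfloor\beta\rfloor$ and $m=\lceil\beta\rceil j$.

\emph{The digit routine.} For $t\in[0,1]$, let $[t]_l$ be the left endpoint of the
level-$l$ interval containing $t$. Thus $[t]_0=0$ and $0\le t-[t]_l\le2^{-l}$. For
$|u|\le C$,
\begin{align*}
b_l&=\one\{t-[t]_{l-1}-2^{-l}\ge0\},\\
[t]_l&=[t]_{l-1}+2^{-l}b_l,\\
u[t]_l&=u[t]_{l-1}+2^{-l}\big(\relu(u+2Cb_l-C)-Cb_l\big),
\end{align*}
because the last bracket is $u$ if $b_l=1$ and $0$ if $b_l=0$. Hence $2l$ hidden layers of
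bounded width compute $[t]_l$ and $u[t]_l$ exactly from $(t,u)$. On vectors, $[\cdot]_l$
acts coordinatewise.

\emph{The network.} On input $x\in[0,1]^d$, it performs three stages.
\begin{enumerate}
\item Compute the corner $z=[x]_j$ of the cell containing $x$, and carry $x-z$ forward.

\item Look up the Taylor coefficients $c_s(z)=\partial^sf_0(z)/s!$ for $|s|\le k$. To do
so, choose $a\in\R^d$ such that $a^\top z$ takes distinct values $\tau_1<\dots<\tau_N$ at
the $N$ corners $z=[x]_j$, $x\in U$. Put $\tau_0=\tau_1-1$. The matrix
$(\relu(\tau_i-\tau_{l-1}))_{1\le i,l\le N}$ is triangular with positive diagonal. So every
function on these corners, and in particular every $c_s$, is a linear combination of the
same $N$ units $\relu(a^\top z-\tau_{l-1})$.

\item Let $v=[x-z]_m$. For each $s$ in parallel, compute $c_s(z)v^s$ by $|s|$ successive
calls of the digit routine, each with $t$ a coordinate of $x-z$. For $x\in U$ this is
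exact, since $|c_s(z)|\le C$ and every factor lies in $[0,1]$. Add the results, and clip
the sum to $[-C,C]$ by $u\mapsto\relu(u+C)-\relu(u-C)-C$.
\end{enumerate}
Call the output $\tilde f(x)$. There are at most $2j+2km+2$ hidden layers. One has width
$N+O(D)$ and all others have width $O(D)$. The total number of parameters is therefore at
most a constant, depending on $\beta$, times $DN+D^2j$.

\emph{The error.} Let $x\in U$. By Taylor's theorem, for some $\zeta$ on the segment from
$z$ to $z+v$,
\[
\Big|f_0(z+v)-\sum_{|s|\le k}c_s(z)v^s\Big|
=\Big|\sum_{|s|=k}\frac{v^s}{s!}\big(\partial^sf_0(\zeta)-\partial^sf_0(z)\big)\Big|
\le C\|v\|_\infty^\beta\le Ch^\beta.
\]
Moreover $\|x-z-v\|_\infty\le2^{-m}$, so \ref{a2} gives
$|f_0(x)-f_0(z+v)|\le C2^{-m\min\{\beta,1\}}\le Ch^\beta$. Clipping cannot increase the
error, as $|f_0|\le C$. Thus $|\tilde f-f_0|$ is at most $2Ch^\beta$ on $U$ and at most
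$2C$ elsewhere, and
\[
\nrm{\tilde f-f_0}^2\le4C^2\big(h^{2\beta}+\lambda(U^c)\big).
\]

\emph{Removing the thresholds.} Replace each threshold unit by
$\relu(Mu+1)-\relu(Mu)$, which equals $\one\{u\ge0\}$ unless $-1/M<u<0$. This at most
doubles the widths, and gives a ReLU network $f_M$ with $|f_M|\le C$. Fix $x$. For large
$M$, none of the finitely many threshold inputs in the computation of $\tilde f(x)$ lies in
$(-1/M,0)$. Then $f_M(x)=\tilde f(x)$, by induction over the layers. By dominated
convergence, $f_M\to\tilde f$ in $\mathbb L_2(\lambda)$, and we take $f^*=f_M$ for a large
$M$.
\end{proof}

\section{A Supporting Lemma}

The following is a crude form of a theorem of \citet{warren}. This form has a short proof,
by a perturbation familiar from the critical point method \citep{basu}.

\begin{lem}\label{lem:sign}
Let $p_1,\dots,p_m$ be polynomials of degree at most $l$ on $\R^W$. As $w$ varies, the
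vector $(\one\{p_i(w)>0\})_{i\le m}$ takes at most $(2ml+1)^W$ values.
\end{lem}

\begin{proof}
Choose one witness $w$ for each value. Take $\eta>0$ below every positive value of the
$p_i$ at the witnesses. Then $P=\prod_i(p_i-\eta)^2$ is positive at each witness, and
distinct witnesses give distinct sign vectors for the $p_i-\eta$. Put $r=2ml+1$ and
\[
Q(w)=P(w)-\gamma\sum_{i=1}^Ww_i^{r+1},
\]
with $\gamma>0$ so small that $Q>0$ at each witness. As $r+1$ is even and exceeds $\deg P$,
the open set $\{Q>0\}$ is bounded, and no $p_i-\eta$ vanishes on it. So the witnesses lie
in distinct connected components of this set. Each component contains a local maximum of
$Q$, because $Q$ vanishes on its boundary. It suffices to show that $Q$ has at most $r^W$
critical points.

At a critical point, $w_i^r=\partial_iP(w)/(\gamma(r+1))$ for every $i$, and the right side
has degree less than $r$. Each use of such a relation lowers the degree of a monomial.
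Hence every polynomial agrees on the critical set with a linear combination of the $r^W$
monomials whose exponents are all less than $r$. Polynomials interpolate arbitrary values
on any finite set, so the critical set has at most $r^W$ points.
\end{proof}

\end{document}
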